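\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}

\title{Worst-case dimension of the EU council's voting rule\\ with a variable blocking minority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kober and Weltge (2021) used non-separable pairs and triples of coalitions to show that the voting rule of the EU council has dimension at least $8$ for the 2014 populations. Ley, Merkert, and Strautz (2026) proved that this is tight. When only some of the states vote, the treaties let the minimum size $b$ of a blocking minority depend on the populations.

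We study this rule for $n$ states with arbitrary populations and show that its dimension can be exponential in $n$. For fixed $b\ge5$ and large $n$, the largest dimension is $n^{(1-1/\sqrt2)b+O(1)}$. In contrast, the best bound that pairs and triples can certify is $n^{b/4+O(1)}$, and non-separable sets of any size independent of $b$ miss the constant $1-1/\sqrt2$. For the 2014 council itself, we show that pairs suffice.
\end{abstract}

\section{Introduction}

A \emph{simple game} on a finite set $M$ is a family of subsets of $M$, the \emph{winning coalitions}, that is closed under taking supersets. All other subsets are \emph{losing}. The game is \emph{weighted} if there are nonnegative weights and a quota such that a coalition wins exactly if its weight reaches the quota. The \emph{dimension} of a simple game is the least number of weighted games needed to write it as an intersection, see~\cite{TZ}.

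Kurz and Napel~\cite{KN} asked for the dimension of the Lisbon rule of the EU council with the populations of 2014, and placed it between $7$ and $13368$. Chen, Cheung, and Ng~\cite{CCN} lowered the upper bound to $24$, and Kober and Weltge~\cite{KW} raised the lower bound to $8$. Recently, Ley, Merkert, and Strautz~\cite{LMS} showed that the dimension equals $8$, also for the data of 2020, 2021, and 2026.

So the number $8$ cannot be improved for these data. We ask how large the dimension can get under the treaties for other populations, and how much of it the method of~\cite{KW} can detect. The papers above treat the full council, in which a blocking minority needs four states. If not all states vote, as in the euro area or in an enhanced cooperation, Article~238(3)(a) of~\cite{TFEU} applies instead. Let $M$ consist of the $n$ participating states, with populations $p_i>0$, and write $p(S)=\sum_{i\in S}p_i$. Put
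\[
q\coloneqq0.35\,p(M)\qquad\text{and}\qquad b\coloneqq1+\min\{|S|:p(S)>q\}.
\]
A coalition loses if and only if its complement belongs to the family of \emph{blocking sets}
\begin{equation}\label{eqRule}
\calB\coloneqq\{S\subseteq M:\ |S|\ge b,\text{ and }p(S)>q\text{ or }|S|>0.45\,n\}.
\end{equation}
With the data of 2014, we have $b=3$ for the euro area and $b=5$ for the $22$ smallest states. For all $28$ states we have $b=4$ and recover the game of~\cite{KN,KW}.

The condition $|S|\ge b$ looks harmless: among the sets with $p(S)>q$, it removes only those of minimum cardinality. We show that this is enough to produce very large dimension. Let $d(n,b)$ be the largest dimension of~\eqref{eqRule} over all population vectors of $n$ states that yield the value $b$, and let
\[
\alpha\coloneqq1-1/\sqrt2=0.2928\ldots
\]
Whenever $b$ is fixed, the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $b$, but not on the populations.

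\begin{thm}\label{thmMain}
For every fixed $b\ge5$, we have
\[
d(n,b)=\Omega\big(n^{\lfloor\alpha b\rfloor-3}\big)\qquad\text{and}\qquad d(n,b)=O\big(n^{\lceil\alpha(b+1)\rceil}\big).
\]
Moreover, $d(n,5)=\Theta(n^2)$.
\end{thm}

\begin{thm}\label{thmExp}
For large $n$, the largest dimension of~\eqref{eqRule} over all population vectors of $n$ states is at least $1.02^n$ and at most $O(n^2\,1.25^n)$.
\end{thm}

The two exponents in Theorem~\ref{thmMain} differ by at most $5$. We do not know the correct base in Theorem~\ref{thmExp}. Exponential dimension is known for Boolean combinations of few weighted games~\cite{FEW}, and has been obtained from error-correcting codes in~\cite{OKM,Kurz}. These constructions design the rule freely, whereas in~\eqref{eqRule} only the populations can be chosen.

Kober and Weltge view the dimension as the chromatic number of a hypergraph $H$. Its nodes are the losing coalitions, and its hyperedges are the \emph{non-separable} sets, whose members cannot all lose in one weighted game containing the given game. Let $\chi_r$ be the chromatic number that remains if only hyperedges of size at most $r$ are kept. The bound of~\cite{KN} comes from a clique, and the bound of~\cite{KW} is a bound on $\chi_3$. Our next result determines the reach of both methods.

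\begin{thm}\label{thmMethod}
Let $b\ge5$ be fixed, and consider population vectors that yield the value $b$.
\begin{enumerate}
\item[(i)] For suitable populations, $H$ contains a clique of size $\Omega(n^{\lfloor(b-2)/4\rfloor})$.
\item[(ii)] For all populations, $\chi_3=O(n^{b/4+4})$.
\item[(iii)] For every $r\ge2$ there are $\alpha_r<\alpha$ and $C_r$, independent of $b$, such that $\chi_r=O(n^{\alpha_rb+C_r})$ for all populations.
\end{enumerate}
\end{thm}

Thus, the lower bound of Theorem~\ref{thmMain} needs hyperedges of unbounded size. The 2014 council behaves differently. Kober and Weltge report that they found no simple subgraph of $H$ with chromatic number above $7$. We give one with $12$ nodes.

\paragraph{Outline.}
Section~\ref{secStrategy} restates the problem in terms of blocking sets. In Section~\ref{secConstruction} we construct the populations for our lower bounds. The upper bounds are proved in Section~\ref{secUpper}, and Section~\ref{sec2014} returns to the data of 2014.

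\section{Strategy}\label{secStrategy}

We replace every losing coalition by its complement.

\begin{definition}
A \emph{threshold family} is a family $\{S\subseteq M:w(S)>\theta\}$ with $w\in\R^M_{\ge0}$ and $\theta\in\R$. A collection of blocking sets is \emph{separable} if it lies in a threshold family $\calT\subseteq\calB$, and \emph{non-separable} otherwise.
\end{definition}

Threshold families are exactly the families of blocking sets of weighted games. Hence the dimension is the least number of threshold families whose union is $\calB$. Likewise, $\chi_r$ is the least number of colors for $\calB$ such that any $r$ or fewer sets of one color are separable. We write $\chi_\infty$ for the dimension.

Non-separable pairs will come from the classical trading argument~\cite{TZ,KN}.

\begin{lemma}\label{lemTrade}
Suppose that two blocking sets $S,S'$ can be turned into two non-blocking sets by moving members of $S\setminus S'$ to $S'$ and members of $S'\setminus S$ to $S$. Then $\{S,S'\}$ is non-separable.
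\end{lemma}
\begin{proof}
The moves preserve $w(S)+w(S')$ for every $w$. So a threshold family containing $S$ and $S'$ contains one of the two new sets.
\end{proof}

For the lower bound of Theorem~\ref{thmMain}, we exhibit many blocking sets of which every threshold family $\calT\subseteq\calB$ contains only a small fraction. This is the weighting argument of~\cite{KW} with uniform weights. For upper bounds, two kinds of threshold families suffice.

\begin{lemma}\label{lemFamilies}
For disjoint $X,U\subseteq M$, an integer $j$, and $\theta\in\R$, the following are threshold families:
\begin{align*}
\calP(X,U,\theta)&\coloneqq\{S\supseteq X:p(S\cap U)>\theta\},\\
\calQ(X,U,j,\theta)&\coloneqq\{S\supseteq X:|S\cap U|>j\}\cup\{S\in\calP(X,U,\theta):|S\cap U|=j\}.
\end{align*}
\end{lemma}
\begin{proof}
For $\calP$, use the weights $p_i$ on $U$ and the threshold $\theta$. For $\calQ$, use the weights $K+p_i$ on $U$ and the threshold $jK+\theta$, where $K>p(U)+|\theta|$. In both cases, give each member of $X$ a sufficiently large weight $K'$ and add $|X|K'$ to the threshold. All other weights are zero.
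\end{proof}

\section{Our Construction}\label{secConstruction}

All our examples have the same shape. We take $m\ge4$ \emph{groups} of $N\ge11$ states each, where the states of one group have the same positive integer population. Let $V$ consist of these groups and any number of further states of population $1$, which serve to adjust $n$. A \emph{transversal} consists of one state from each group. All transversals have the same population, which we call $\sigma$.

\begin{lemma}\label{lemEmbed}
Suppose that the $m-2$ largest states of $V$ have total population less than $\sigma$, and the $m-1$ largest at least $\sigma$. Let $m<b\le m+4$. Then we can add a set $G$ of $b-m$ states such that $M=G\cup V$ yields the value $b$, and every $S\subseteq V$ with $|S|\le m+1$ satisfies
\[
G\cup S\in\calB\iff|S|\ge m\text{ and }p(S)\ge\sigma.
\]
\end{lemma}
\begin{proof}
Give the states of $G$ equal populations such that $0.35\,(p(G)+p(V))=p(G)+\sigma-\frac12$. Since $p(V)\ge11\sigma$, we get $p(G)>4\sigma$, so these states are the largest ones. For $S\subseteq V$, we have $p(G\cup S)>q$ if and only if $p(S)\ge\sigma$. Hence the least number of states with population above $q$ is $|G|+m-1=b-1$. Finally, $|G|+m+1\le m+5\le0.45\,n$.
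\end{proof}

In the rest of this section, we identify $S\subseteq V$ with $G\cup S$. In particular, all transversals are blocking.

\subsection{Cliques}

As in~\cite{OKM,Kurz}, our cliques are codes. We select them greedily, following Gilbert~\cite{Gilbert}.

Let $t\ge1$. Take $2t$ groups with population $t+1$ and $2t+1$ groups with population $t$, so that $m=4t+1$. Since $(m-2)(t+1)=\sigma-1$, Lemma~\ref{lemEmbed} applies.

Consider transversals $S,S'$ that agree in fewer than $t$ groups of each kind. We can move $t+1$ states of population $t+1$ from $S'\setminus S$ to $S$, and $t+2$ states of population $t$ from $S\setminus S'$ to $S'$. Afterwards, the first set has $m-1$ members. The second has $m+1$ members and population $\sigma-(t+1)^2+t(t+2)=\sigma-1$. So $\{S,S'\}$ is non-separable by Lemma~\ref{lemTrade}.

Each of the $N^m$ transversals agrees in at least $t$ groups of one kind with at most
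\[
\left(\tbinom{2t}{t}+\tbinom{2t+1}{t}\right)N^{m-t}\le2\cdot4^tN^{m-t}
\]
transversals, itself included. Greedy selection therefore gives a clique of size at least $\frac12(N/4)^t$.

For fixed $b\ge6$, the choice $t=\lfloor(b-2)/4\rfloor$ and $N=\lfloor(n-4)/m\rfloor$ proves Theorem~\ref{thmMethod}(i). The choice $N=11$, $t=\lfloor(n-12)/44\rfloor$, and $b=m+1$ proves the lower bound of Theorem~\ref{thmExp}, because $(11/4)^{1/44}>1.023$.

For $b=5$, take four groups of size $N=\lfloor(n-1)/4\rfloor$ with populations $10,6,3,2$. Here $\sigma=21$, and Lemma~\ref{lemEmbed} applies. Among any three of these populations, the largest exceeds the sum of the other two. So if two transversals differ in three groups, exchanging the largest state for the two smaller ones shows that they are non-separable. Greedy selection gives a clique of size at least $N^2/6$, and hence $d(n,5)=\Omega(n^2)$.

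\subsection{Consecutive populations}

To get beyond the exponent $b/4$, we let the populations of the groups be consecutive integers. The following lemma replaces Lemma~\ref{lemTrade}. Sizes and sums of multisets are counted with multiplicity.

\begin{lemma}\label{lemExchange}
Let $Y$ be a set of positive integers $a_0<\dots<a_k$, and suppose that
\[
a_k-a_0\le m-1,\qquad3k\ge2m+2,\qquad\tbinom{k-1}{2}\ge a_k+m-1.
\]
Then for every $\omega\colon Y\to\R$ there is a multiset $Z$ of at most $k+2$ elements of $Y$ with $\omega(Z)\ge\omega(Y)$, such that $Z$ has at most $k$ elements or a smaller sum than $Y$.
\end{lemma}
\begin{proof}
Assume that there is no such $Z$. In particular:
\begin{equation}\label{eqReplace}
\parbox{0.82\textwidth}{If we replace distinct elements of $Y$ by arbitrary elements of $Y$ and the sum decreases, then the $\omega$-value decreases.}
\end{equation}
For $1\le i\le k$, we say that \emph{gap} $i$ has \emph{length} $g_i\coloneqq a_i-a_{i-1}$ and \emph{value} $\Delta_i\coloneqq\omega(a_i)-\omega(a_{i-1})$. To \emph{step up} at gap $i$ means to replace $a_{i-1}$ by $a_i$, and to \emph{step down} means the reverse. By~\eqref{eqReplace}, all values are positive. The fractional knapsack function
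\[
F(d)\coloneqq\max\Big\{\sum\nolimits_ix_i\Delta_i:\ x\in[0,1]^k,\ \sum\nolimits_ix_ig_i\le d\Big\}\qquad(d\ge0)
\]
is concave, nondecreasing, and piecewise linear, with $F(0)=0$.

We claim that for every integer $d\ge0$, some set of gaps has total length at most $d+1$ and total value at least $F(d)$. Take an optimal vertex $x$. If it is integral, we are done. Otherwise it has exactly one fractional entry $x_i=e/g$, where $g=g_i$ and $e\in\{1,\dots,g-1\}$. Let $E\coloneqq\sum_j(g_j-1)\le m-1-k$. Then $g\le E+1$ and $k\ge2E+4$. At most $E-g+1$ gaps other than $i$ have length above $1$. So there are at least
\[
k-3-(E-g+1)\ge E+g\ge2g-1
\]
gaps of length $1$ outside $\{i-1,i,i+1\}$. Among them we find a set $I$ of one of two kinds.
\begin{itemize}
\item $|I|=g+1$ and $x=0$ on $I$. Stepping up at $i$ and down at all gaps of $I$ shows $\Delta_i<\Delta(I)$. The $e+1$ most valuable gaps of $I$ thus have value at least $\frac{e+1}{g+1}\Delta(I)\ge\frac eg\Delta_i$. We use them in place of the fraction of gap $i$.
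\item $|I|=g-1$ and $x=1$ on $I$. Stepping down at $i$ and up at all gaps of $I$ shows $\Delta(I)<\Delta_i$. The $g-e-1$ least valuable gaps of $I$ thus have value at most $\frac{g-e-1}{g-1}\Delta(I)\le\frac{g-e}{g}\Delta_i$. We drop them and use all of gap $i$.
\end{itemize}
In both cases the length grows by $1$ and the value does not decrease. This proves the claim.

Let $2\le j\le k$, and take the set of gaps that the claim provides for $d=j-2$. Step up at all of them and replace $a_k$ by $a_{k-j}$. The sum decreases, so~\eqref{eqReplace} yields $\omega(a_k)-\omega(a_{k-j})>F(j-2)$. Moreover, our assumption applied to $k$ copies of $a_k$ gives $k\,\omega(a_k)<\omega(Y)$. Therefore,
\begin{equation}\label{eqUp}
\omega(a_k)>\sum_{j=1}^k\big(\omega(a_k)-\omega(a_{k-j})\big)>\sum_{j=2}^kF(j-2).
\end{equation}

We now derive the opposite inequality. Note that $\sum_{j=2}^k(a_j-a_0)>\sum_{j=2}^k(j-2)=\binom{k-1}2\ge a_k$. So there is a largest index $\ell\ge2$ with $D\coloneqq\sum_{j=\ell}^k(a_j-a_0)>a_k$, and it satisfies $D\le a_k+m-1\le\binom{k-1}2$. Replace each of $a_\ell,\dots,a_k$ by $a_0$, and add one copy of $a_k$. The resulting multiset has $k+2$ elements and a smaller sum than $Y$. Hence,
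\begin{equation}\label{eqDown}
\omega(a_k)<\sum_{j=\ell}^k\big(\omega(a_j)-\omega(a_0)\big)\le\sum_{j=\ell}^kF(a_j-a_0).
\end{equation}
Let $\varphi\ge0$ be the right derivative of $F$ at $\ell-2$. By concavity,
\begin{align*}
F(a_j-a_0)&\le F(j-2)+\varphi\cdot\big(a_j-a_0-(j-2)\big)&&\text{for }\ell\le j\le k,\\
0&\le F(j-2)-\varphi\cdot(j-2)&&\text{for }2\le j<\ell.
\end{align*}
Adding these inequalities bounds the right-hand side of~\eqref{eqDown} by
\[
\sum_{j=2}^kF(j-2)+\varphi\cdot\Big(D-\tbinom{k-1}2\Big)\le\sum_{j=2}^kF(j-2),
\]
which contradicts~\eqref{eqUp}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thmMain}]
Let $c\coloneqq\lfloor\alpha b\rfloor-3$. We may assume $c\ge1$, so that $b\ge14$. Put
\[
m\coloneqq b-1,\qquad k\coloneqq m-c,\qquad t\coloneqq\lfloor m(m-1)/4\rfloor+1.
\]
For large $n$, take $m$ groups of size $N=\lfloor(n-1)/m\rfloor\ge m+1$ with populations $t,t-1,\dots,t-m+1$. Then $\sigma=mt-\binom m2$ satisfies $(m-2)t<\sigma\le(m-1)t$, so Lemma~\ref{lemEmbed} applies.

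We have $k\ge m/\sqrt2+3-\alpha$. This gives $3k\ge2m+2$ and $k-\frac32\ge(m+\frac32)/\sqrt2$, and hence
\[
\tbinom{k-1}2=\tfrac12\big(k-\tfrac32\big)^2-\tfrac18\ge\tfrac14(m^2+3m)\ge t+m-1.
\]
So the populations of any $k+1$ groups satisfy the assumptions of Lemma~\ref{lemExchange}.

Let $\calT\subseteq\calB$ be a threshold family with weights $w$. In each group, mark $m+1$ states of largest weight. We claim that every transversal $S\in\calT$ has at least $c$ marked members. Otherwise, pick $k+1$ unmarked members of $S$. Let $Y$ be the set of their populations, and let $\omega$ record their weights. Take the multiset $Z$ from Lemma~\ref{lemExchange}. Since $|Z|\le k+2\le m+1$, we can realize $Z$ by distinct marked states from the same $k+1$ groups. Substitute these states for the picked ones. The weight does not decrease, so the new set lies in $\calT$. But it has at most $m+1$ members, and it has fewer than $m$ members or population less than $\sigma$. So it is not blocking, a contradiction.

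It follows that $\calT$ contains at most $\binom mc(m+1)^cN^{m-c}$ of the $N^m$ transversals. Covering all of them takes $\Omega(n^c)$ threshold families.
\end{proof}

\section{Proof of the upper bounds}\label{secUpper}

The blocking sets with more than $0.45\,n$ members form one threshold family. It remains to treat the sets with $|S|\ge b$ and $p(S)>q$.

\subsection{Fixed blocking minority}

Let $G$ consist of the $b-2$ largest states and all states of population above $q/b$. Then $|G|\le3b$. Put $V\coloneqq M\setminus G$. We treat each of the at most $2^{3b}$ possible intersections $A=S\cap G$ with its own colors.

Every subset of $V$ with population above $q$ has more than $b$ members. So for $A=\emptyset$, the single family $\calP(\emptyset,V,q)$ suffices. For $A\ne\emptyset$, we have to color
\[
\calB'\coloneqq\{S\subseteq V:|S|\ge m,\ p(S)>q'\},\quad\text{where }m\coloneqq b-|A|\le b-1,\quad q'\coloneqq q-p(A).
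\]
We work on the ground set $V$ and use only the families of Lemma~\ref{lemFamilies}. Adding $A$ to $X$ turns such a subfamily of $\calB'$ into a subfamily of $\calB$.

If $m\le0$, then $\calB'$ is a threshold family. If $m\ge1$, it is the union of the families $\calP(X,V\setminus X,\max\{0,q'-p(X)\})$ with $|X|=m-1$, so that
\begin{equation}\label{eqTrivial}
\chi_\infty(\calB')\le n^{m-1}.
\end{equation}

Now let $m\ge3$. By the definition of $b$, the set $A$ together with $m-2$ further members of $G$ has population at most $q$. So every state in $V$ has population at most $q'/(m-2)$. After scaling, we may assume
\[
q'=m-2\qquad\text{and}\qquad0<p_i\le1\quad\text{for all }i\in V.
\]

Our plan is to fix $c$ members of a blocking set such that the other $L=m-c$ members have similar populations. The next lemma shows how to choose them.

\begin{lemma}\label{lemWindow}
Let $L,c,h,J$ be positive integers with $L+c=m$, $h<L$, $Jh\le c$, and
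\begin{equation}\label{eqCondition}
2c+\frac{h^2J(J+1)(L-2)}{(L-1)(L+1-h)}>L+1.
\end{equation}
Let $1\ge s_1\ge\dots\ge s_m\ge0$ have sum at least $m-2$. For $0\le j\le J$, consider the window $s_{jh+1},\dots,s_{jh+L}$. Let $\Sigma_j$ be its sum, and let $T_j$ and $B_j$ be the averages of its first $h$ and its last $h$ entries. Then for some $j$,
\begin{equation}\label{eqWindow}
(L-1)T_j<\Sigma_j\qquad\text{or}\qquad(L+1)B_j>\Sigma_j.
\end{equation}
\end{lemma}
\begin{proof}
Assume the contrary. Then $\Sigma_0\le L-1$. Also $\Sigma_j\ge m-2-c=L-2$ for all $j$. For $j<J$, we have
\[
\Sigma_j-\Sigma_{j+1}=h(T_j-B_{j+1})\ge\frac{h\Sigma_j}{L-1}-\frac{h\Sigma_{j+1}}{L+1}=\frac{2h\Sigma_j}{L^2-1}+\frac{h(\Sigma_j-\Sigma_{j+1})}{L+1}.
\]
Rearranging gives
\[
\Sigma_j-\Sigma_{j+1}\ge\varepsilon\coloneqq\frac{2h(L-2)}{(L-1)(L+1-h)}.
\]
Hence $B_j\le\Sigma_j/(L+1)\le1-(2+j\varepsilon)/(L+1)$ for $0\le j\le J$. The entries after $s_L$ consist of $J$ blocks of length $h$ with averages $B_1,\dots,B_J$, followed by $c-Jh$ entries that are at most $B_0$. Thus,
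\[
\sum_{i=1}^ms_i\le L-1+c-\frac{2c+h\varepsilon J(J+1)/2}{L+1}<m-2
\]
by~\eqref{eqCondition}, a contradiction.
\end{proof}

\begin{lemma}\label{lemColoring}
Let $L,c,h,J$ be as in Lemma~\ref{lemWindow}, and let $4c\ge m+2$. Then $\chi_r(\calB')=O(n^c)$ whenever $rh<L$. If $h=1$, then also $\chi_\infty(\calB')=O(n^c)$.
\end{lemma}
\begin{proof}
Suppose first that $S\in\calB'$ has more than $m$ members, and let $X$ consist of its $c$ smallest ones. If $p(X)\le c-1$, then every superset of $X$ with fewer than $m$ members has population at most $m-2$. So
\[
S\in\calP(X,V\setminus X,q'-p(X))\subseteq\calB'.
\]
Otherwise, $S\setminus X$ is contained in $U\coloneqq\{i\in V\setminus X:p_i>1-1/c\}$. The set $X$ together with any $m+2-c$ members of $U$ has population above $(m+2)(1-1/c)\ge m-2$. So
\[
S\in\calQ(X,U,m+1-c,q'-p(X))\subseteq\calB'.
\]
Either family depends only on $X$. Hence $n^c$ colors suffice for these sets.

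It remains to color the sets $S\in\calB'$ with exactly $m$ members. The vectors $s$ in Lemma~\ref{lemWindow} form a compact set. So there is an $\eta>0$, depending only on $L,c,h,J$, such that each of them satisfies one of the inequalities~\eqref{eqWindow} with a margin of more than $2L\eta$. Apply this to the sorted populations of $S$. Let $Y\subseteq S$ be the resulting window, and $X\coloneqq S\setminus Y$. The color of $S$ consists of $X$, the index $j$, the inequality that holds, and the vector $(\lfloor s_i/\eta\rfloor)_{i\le m}$. There are $O(n^c)$ colors.

Consider sets $X\cup Y_1,\dots,X\cup Y_r$ of one color, where $rh<L$ or $h=1$. Let $U\coloneqq Y_1\cup\dots\cup Y_r$, and let $\Sigma,T,B$ be the quantities of the window $Y_1$. Up to an error of $\eta$ each, the populations in $U$ form a sublist of the list that repeats every population of $Y_1$ exactly $r$ times. Any $L-1$ or more entries of this list have average between $B$ and $T$. For $h=1$ this is clear. For $rh<L$ it holds because $T$ and $B$ are the averages of the $rh$ largest and the $rh$ smallest entries.

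If $(L-1)T+2L\eta<\Sigma$, then any $L-1$ or fewer members of $U$ have population at most $\theta\coloneqq(L-1)(T+\eta)$, whereas $p(Y_i)\ge\Sigma-L\eta>\theta$ for all $i$. So all $r$ sets lie in $\calP(X,U,\max\{\theta,q'-p(X)\})\subseteq\calB'$.

If $(L+1)B>\Sigma+2L\eta$, then any $L+1$ members of $U$ have population at least $(L+1)(B-\eta)>\Sigma>q'-p(X)$. So all $r$ sets lie in $\calQ(X,U,L,q'-p(X))\subseteq\calB'$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thmMain}]
For $m\le3$, the bound~\eqref{eqTrivial} suffices. For $m\ge4$, let $h=1$ and $J=c=\lceil\alpha(m+2)\rceil$. Then $L\ge2$, $4c\ge m+2$, and $x\coloneqq c/(L+2)\ge\sqrt2-1$. If $L=2$, then~\eqref{eqCondition} holds because $c\ge2$. If $L\ge3$, then $(L-2)(L+2)^2\ge L(L^2-1)$, and~\eqref{eqCondition} follows from
\[
\frac{2c}{L+1}+\frac{c(c+1)(L-2)}{L(L^2-1)}>2x+x^2\ge1.
\]
Lemma~\ref{lemColoring} gives $\chi_\infty(\calB')=O(n^c)$, and $c\le\lceil\alpha(b+1)\rceil$. For $b=5$, this exponent equals $2$.
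\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMethod}(ii) and (iii)]
Consider integers $3\le r<R$ with $R(R-1)=2r(r-1)$. Starting from $(3,4)$, the map $(r,R)\mapsto(3r+2R-2,\,4r+3R-3)$ produces infinitely many such pairs. The equation implies $R\ge4r/3$ and $2r^2-R^2=2r-R>0$, so that
\[
\tfrac14\le1-r/R<\alpha.
\]
We show that $\chi_r=O(n^{(1-r/R)b+r+1})$. The pair $(3,4)$ then gives~(ii), and~(iii) follows because $\chi_r$ is nondecreasing in $r$.

By~\eqref{eqTrivial}, we may assume $m\ge4$. Put $h=\lfloor(m-4)/R\rfloor$, $J=R-r$, $L=rh+1$, and $c=m-L$. From $m-3-R\le Rh\le m-4$ and $m\le b-1$ we obtain
\[
c\ge Jh+3,\qquad c\ge m/4+2,\qquad c\le(1-r/R)b+r+1.
\]
If $h=0$, then $c=m-1$ and~\eqref{eqTrivial} suffices. Let $h\ge1$. The equation for $R$ is equivalent to $J(J+1)=(r-1)(r-2J)$. So the fraction in~\eqref{eqCondition} equals
\[
(r-2J)\left(h-\frac{(3r-1)h}{r((r-1)h+2)}\right)>(r-2J)h-\frac{3r-1}{r-1}\ge(r-2J)h-4.
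\]
Adding $2c\ge2Jh+6$ gives more than $rh+2=L+1$. Hence Lemma~\ref{lemColoring} applies.
\end{proof}

\subsection{Arbitrary blocking minority}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thmExp}]
Let $K$ consist of the $b-1$ largest states, let $\pi$ be the least population in $K$, and put $\delta_i\coloneqq|p_i-\pi|$. Then $p(K)-\pi\le q$, and every $S\subseteq M$ satisfies
\begin{equation}\label{eqDeviation}
p(S)=p(K)+\pi\,(|S|-|K|)-\delta(S\triangle K).
\end{equation}
For $X\subseteq M$, let $\theta_X\coloneqq\max\{q,\,p(K)-\delta(X)\}$ and
\[
\calT_X\coloneqq\calP\big(X\setminus K,\ M\setminus X,\ \theta_X-p(X\setminus K)\big).
\]
If $S\in\calT_X$, then $S'\coloneqq S\setminus(X\cap K)$ satisfies $X\subseteq S'\triangle K$ and $p(S')>\theta_X$. By~\eqref{eqDeviation}, this forces $|S'|\ge b$. So $\calT_X\subseteq\calB$.

Now let $p(S)>q$ and $j\coloneqq|S|-|K|\ge1$, and put $D\coloneqq S\triangle K$. By~\eqref{eqDeviation}, we have $\delta(D)<\pi(j+1)\le2\pi j$, and therefore $p(S)>p(K)-\delta(D)/2$. So $S\in\calT_X$ for every $X\subseteq D$ with $\delta(X)\ge\delta(D)/2$.

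At least half of the subsets of $D$ of size $\lceil|D|/2\rceil$ have this property: in any ordering of $D$, the first or the last $\lceil|D|/2\rceil$ elements have it. These are at least $2^{|D|}/(2(n+1))$ sets. Choose $X$ by including each state independently with probability $1/5$. Then $S\in\calT_X$ with probability at least
\[
\frac{2^{|D|}}{2(n+1)}\cdot4^{-\lceil|D|/2\rceil}\,(4/5)^n\ge\frac{(4/5)^n}{4(n+1)}.
\]
After $\lceil4n(n+1)(5/4)^n\rceil$ independent choices, $S$ is uncovered with probability at most $e^{-n}$. As there are at most $2^n$ sets $S$, some outcome covers all of them.
\end{proof}

\section{Proof that pairs suffice for the council of 2014}\label{sec2014}

We number the $28$ states by decreasing population, as in~\cite[Table~1]{KN}. Rounded to thousands, their populations are as follows.
\begin{center}
\small
\begin{tabular}{r|rrrrrrr}
1--7&80780&65857&64308&60783&46508&38496&19943\\
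8--14&16829&11204&10993&10512&10427&9879&9645\\
15--21&8508&7246&5627&5451&5416&4604&4247\\
22--28&2943&2061&2001&1316&858&550&425
\end{tabular}
\end{center}
Below we count in millions, so that $q\approx177.596$. A set is non-blocking if and only if it has at most three members, or it has at most twelve members and population at most $q$.

\begin{prop}
For the council of 2014, $H$ contains the join of a $5$-clique and a $7$-cycle. In particular, $\chi_2=8$.
\end{prop}
\begin{proof}
Consider the sets
\begin{align*}
K_0&=\{16,17,\dots,28\},&C_1&=\{3,4,9,10,11,12,13\},\\
K_1&=\{1,4,7,8\},&C_2&=\{1,2,14,15,17,18,21\},\\
K_2&=\{2,3,5,25\},&C_3&=\{1,3,9,10,11\},\\
K_3&=\{2,4,6,16,19\},&C_4&=\{1,2,12,13,17,18\},\\
K_4&=\{1,5,6,20,22,23,24,28\},&C_5&=\{1,3,10,11,15,21\},\\
&&C_6&=\{1,2,9,12,13\},\\
&&C_7&=\{1,3,14,15,17,18,21\}.
\end{align*}
The set $K_0$ has $13$ members and population below $43$. Every other set has population between $177.7$ and $180.2$. So all twelve sets are blocking.

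Let $S\ne K_0$ be one of them. Exchange its largest state, whose population is between $64$ and $81$, for two states of $K_0\setminus S$. Both resulting sets have at most twelve members and population below $q$. By Lemma~\ref{lemTrade}, $\{K_0,S\}$ is non-separable.

Next, let $\{S,S'\}$ be two of $K_1,\dots,K_4$, or one of these and some $C_i$, or two cyclically consecutive sets among $C_1,\dots,C_7$. In each case $|S\cap S'|\le1$. Complete $S\cap S'$ to a triple $T$ with the largest remaining states of $S\cup S'$. Then $T$ is one of
\[
\{1,2,3\},\ \{1,2,4\},\ \{1,2,5\},\ \{1,2,6\},\ \{1,3,4\},\ \{1,3,5\},\ \{1,4,5\},\ \{2,3,4\},
\]
so $p(T)>185$. We can trade $S$ and $S'$ into $T$ and $(S\cap S')\cup((S\cup S')\setminus T)$. The latter set has at most $8+7-3=12$ members and population below $2\cdot180.2-185<q$. Again, Lemma~\ref{lemTrade} applies.

Thus $K_0,\dots,K_4$ need five colors, and the odd cycle $C_1,\dots,C_7$ needs three further ones. Hence $\chi_2\ge8$, and equality holds because the dimension is $8$ by~\cite[Theorem~1]{LMS}.
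\end{proof}

\end{document}
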